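# Replay Replaces Precision: Element-Wise Quantized Training with a Constant Number of Optimizer States

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging out gradient noise appears to require an accumulator whose width grows with the target accuracy. We show that it does not if mini-batches can be replayed. We study element-wise optimizers, in which each parameter stores an integer weight and one of $S$ states, sees only its own entry of an unbiased ternary gradient of scale $G$, and follows a data-independent schedule. For convex, element-wise $\boldsymbol L$-smooth losses in $d$ weights of range $R$, and any $S\ge5$, we reach expected suboptimality $O(\|\boldsymbol L\|_1+\varepsilon Gd)$ with $\widetilde O(R^2\varepsilon^{-2-O(\log S/S)})$ gradient evaluations. The first term is the quantization floor. Even with unlimited memory, linear losses require $\Omega(R^2\varepsilon^{-2})$ evaluations. If the weights have at least three levels and the gradient samples vary smoothly with them, a single ternary state suffices, and the number of steps is polynomial and independent of $d$. Without replay, ternary weights with ternary states need $\exp(\Omega(\varepsilon^{-1/8}))$ steps. We also give stationarity guarantees for non-convex losses over unbounded integer weights. The main tool is a width-$S$ branching program of length $\widetilde O(K^{1+O(\log S/S)})$ that compares a sum of $K$ ternary values with a threshold.

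## 1 Introduction

Low-bit training aims to keep every stored quantity small, including the optimizer state. The ternary momentum method (Anonymous, under review) takes this aim to an extreme. Weights, gradients and momentum can all lie in $\{-1,0,1\}$, and each coordinate is updated separately through random masks. Its analysis assumes exact gradient signs and reaches an error floor governed by $\|\boldsymbol L\|_1$, the sum of the element-wise smoothness constants. Its simulations show that gradient noise degrades the result considerably, and it points to large batches as the usual remedy.

A large batch, however, has to be added up somewhere. A sum of $K$ ternary values takes $2K+1$ states, and reducing the noise to $\varepsilon$ takes $K\approx\varepsilon^{-2}$. The remedy thus brings back the wide per-parameter register that the method was designed to remove. We ask whether a constant number of states per parameter can remove gradient noise efficiently.

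If every step uses a new mini-batch, it cannot. Each coordinate is then a read-once branching program, and constant-width programs of this kind need exponentially many samples to detect a small bias. Training data can be read again, though, and ternarization can be repeated with the same random seed. We show that this changes the answer.

Our contributions are the following.

**Nearly Full-Precision Rates with Constant State.** For every $S\ge5$, an element-wise $S$-state optimizer with replay comes within $O(\varepsilon Gd)$ of a constant multiple of the quantization floor on all smooth convex losses. It uses $\widetilde O(R^2\varepsilon^{-2-O(\log S/S)})$ unbiased ternary gradients. With $b$ bits of state, the exponent is within $O(b2^{-b})$ of the optimal value $2$. We prove a counterpart for non-convex losses on $\mathbb Z^d$.

**Nearly Linear Counting in Constant Width.** These rates rest on a new branching program for threshold functions. Its length moves from the polynomial of Barrington's theorem at width five to $K\operatorname{polylog}K$ at width $\log K$.

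**Ternary Momentum Suffices.** With three states, a coordinate can borrow the missing ones from its own weight. This disturbs the gradients of other coordinates, and we show how to keep the disturbance from spreading. For weights with at least three levels, and under a mean-square smoothness type of assumption, the number of steps is polynomial and independent of the dimension.

**An Exponential Separation.** With ternary weights and ternary states, every element-wise optimizer that does not replay needs exponentially many steps, already on linear losses. This bound follows from known results on the coin problem.

## 2 Related Work

**Quantized Training.** Stochastic rounding of the weights leaves an error floor that grows with the size of the stochastic gradients (Li et al., 2017). Guarantees that avoid it keep additional precision somewhere. Examples are the anchor and full gradient of De Sa et al. (2018), the unquantized momentum in the analysis of Nikdan et al. (2026), and the mini-batch averages of Bernstein et al. (2018) and Xu et al. (2026). Here the mini-batch average is never stored.

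**Sharing Memory Between Coordinates.** Block methods keep precise states for a few coordinates at a time (Luo et al., 2024). For one-pass mean estimation, Wu et al. (2026) determine the optimal risk under a joint memory budget. Such methods move storage between coordinates. We study the element-wise form shared by SGD, Adam and ternary momentum, in which no storage is shared.

**The Coin Problem.** For constant $w$, a read-once program of width $w$ and length $T$ detects only biases of order $(\log T)^{-(w-2)}$ or larger (Brody & Verbin, 2010; Steinberger, 2013). Biases polynomially smaller than $T^{-1/3}$ require polynomial width (Braverman et al., 2021). Braverman et al. (2024) show that computing majority in a constant number of passes still takes logarithmic memory. Our schedules reread each sample a growing number of times.

**Bounded-Width Computation.** Barrington (1989) computes majority in width five and polynomial length. Cleve (1991) simulates formulas with nearly linear overhead in larger constant width, but the known formulas for majority are far from linear in size. Sinha & Thathachar (1997) use Chinese remaindering to obtain nearly linear size for thresholds, with width that grows with the input. We combine commutators, Chinese remaindering (Beame et al., 1986) and carry-save addition (Paterson et al., 1992). We are not aware of an earlier bound of the form $K^{1+O(\log S/S)}$. The random relabeling in Section 4.2 adapts Kilian's (1988) randomization of permutation programs. Borrowing occupied memory is in the spirit of catalytic computation (Buhrman et al., 2014).

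## 3 Background and Problem Setup

**Quantized Setting.** The weights lie in $\Theta=\{r_{\min},\dots,r_{\max}\}^d$, whose range is $R=r_{\max}-r_{\min}$. We also allow $\Theta=\mathbb Z^d$. The map $\operatorname{clamp}$ projects onto $[r_{\min},r_{\max}]$. For bounded $\Theta$, we write $\mathcal L^\star$ for the minimum of the loss $\mathcal L$ over the real box $[r_{\min},r_{\max}]^d$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

**Ternary Gradients with Replay.** Let $\omega_1,\omega_2,\dots$ be i.i.d. *seeds*. A seed specifies a mini-batch and the randomness used to ternarize its gradient. A *ternary oracle of scale $G$* is a function $\tilde g(\theta;\omega)\in\{-1,0,1\}^d$ with

$$\mathbb E_\omega[\tilde g(\theta;\omega)]=\nabla\mathcal L(\theta)/G\qquad\text{for all }\theta\in\Theta .$$

Its coordinates may be arbitrarily dependent. The standard example (Wen et al., 2017) takes an unbiased stochastic gradient $h$ with $\|h\|_\infty\le G$ and uniform variables $U_i\in[0,1]$, and returns

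$$\tilde g_i=\operatorname{sign}(h_i)\,\mathbf 1\{|h_i|>GU_i\}.\tag{1}$$

**Element-Wise Optimizers.** An *element-wise $S$-state optimizer* stores only a pair $(\theta_i,m_i)$ for each coordinate, where $m_i$ takes $S$ values. Its *schedule* consists of seed indices $j_t$ and update maps $\Phi_{t,i}$. Step $t$ performs

$$\tilde g_t=\tilde g(\theta_{t-1};\omega_{j_t}),\qquad(\theta_{t,i},m_{t,i})=\Phi_{t,i}(\theta_{t-1,i},m_{t-1,i},\tilde g_{t,i}),$$

and the output is $\theta_T$. The schedule may be random and may use known problem constants. It is drawn before training, independently of the seeds, and is read-only. Like a learning-rate schedule, it is not counted as optimizer state. The optimizer is *single-pass* if the indices $j_t$ are distinct. Ternary momentum with fresh mini-batches is a single-pass example with $S=3$.

## 4 Optimization with Replayed Ternary Gradients

All our optimizers consist of *rounds*. A round has a batch size $K$, an integer step $s$ and intervals $I_1,\dots,I_d$. It takes $K$ unused seeds, renumbered $\omega_1,\dots,\omega_K$, and performs

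$$\theta_i\leftarrow\operatorname{clamp}(\theta_i-s)\quad\text{for exactly those } i \text{ with }\ \sum_{k=1}^K\tilde g_i(\theta;\omega_k)\in I_i .\tag{2}$$

Each coordinate thus needs only one bit of information about a long sum. We now show how to obtain that bit.

### 4.1 Five or More States

A *program* on $\{1,\dots,S\}$ with input $x\in\{-1,0,1\}^K$ is a sequence of instructions. Each is either a fixed permutation of the states or a *read*, of the form "swap states $a$ and $b$ if $x_j=y$". The *read order* is the sequence of indices $j$.

**Lemma 1.** *For all $S\ge5$ and $K\ge1$ there is a read order of length*

$$\ell\le C\,K^{1+C\log S/S}\log^C(2K)$$

*with the following property. For every interval $I$, some program with this read order takes state $1$ to state $2$ if $\sum_kx_k\in I$, and to state $1$ otherwise.*

The proof is in Appendix A.1. A cycle on $q$ states adds any number of bits modulo $q$. The primes below $S$ therefore determine sums of $2^{\Omega(S)}$ terms. Commutators convert the residues back into bits at a cost polynomial in $S$, and they need no further states. We apply this step recursively on a tree. Each level multiplies the length by $S^{O(1)}$, and there are only $1+O(\log K/S)$ levels.

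---

**Algorithm 1** Replay Round, $S\ge5$

**Input:** weights $\theta$, batch size $K$, step $s$, intervals $I_1,\dots,I_d$.
**Initialize:** $m_i=1$ for all $i$.

1. For each index $j$ in the read order of Lemma 1:
   - Compute $\tilde g=\tilde g(\theta;\omega_j)$.
   - For each $i$, apply to $m_i$ the next read of the program for $I_i$, with $x_j=\tilde g_i$, along with the adjacent fixed permutations.
2. For each $i$ with $m_i=2$, set $\theta_i\leftarrow\operatorname{clamp}(\theta_i-s)$.

---

The weights stay fixed until the last step, so a replayed seed returns the same gradient. Algorithm 1 therefore performs (2) exactly, for all coordinates in parallel, in $\ell$ steps.

### 4.2 Ternary States

Programs of polynomial length and width at most four compute only functions in $\mathsf{ACC}^0$ (Barrington & Thérien, 1988). Lemma 1 therefore cannot hold for three states unless majority is in $\mathsf{ACC}^0$. We instead let the weight carry part of the computation.

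Assume $R\ge2$ and $m_i\in\{-1,0,1\}$. For a weight level $v$, set $o(v)=0$ if $v=r_{\min}$, $o(v)=2$ if $v=r_{\max}$, and $o(v)=1$ otherwise. The *type* of $v$ is $(v\bmod3,\,o(v))$, which is one of nine possibilities. The six *slots* of $v$ are the valid weight–state pairs

$$(v-o(v)+r,\ \pm1),\qquad r\in\{0,1,2\}.$$

The two slots with weight $v$ are its *home* slots. Given the type, a slot determines $v$.

---

**Algorithm 2** Replay Round, Ternary States

**Input:** $\theta,K,s,I_1,\dots,I_d$, mark probability $p$, repetition count $M$.
**Initialize:** $m=0$. Use the programs of Lemma 1 with $S=5$.

1. Draw a uniform type, and mark each coordinate independently with probability $p$. A marked coordinate whose weight $v_i$ has the drawn type is *working*. All other coordinates keep $(\theta_i,0)$.
2. A working coordinate has a logical state $\lambda_i\in\{1,\dots,6\}$, initially $1$. At step $t$ it is stored as the slot $P_{t,i}(\lambda_i)$. The *pads* $P_{t,i}$ are independent uniform bijections onto the six slots.
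3. For each read "swap $a$ and $b$ if $x_j=y$", run $M$ steps with seed $\omega_j$.
   - Coordinate $i$ performs the read at the first of these steps at which $P_{t,i}$ maps $\{a,b\}$ onto its home slots, using its current gradient entry as $x_j$.
   - If there is no such step, it skips the read.
   - Fixed permutations are applied to $\lambda_i$ between these blocks of $M$ steps.
4. A working coordinate ends at $(\operatorname{clamp}(v_i-s),0)$ if $\lambda_i=2$, and at $(v_i,0)$ otherwise.

---

The type, the marks and the pads belong to the schedule. Decoding a slot and re-encoding it with the next pad is thus a valid map $\Phi_{t,i}$. The round takes $\ell M+1$ steps.

**Independence Property.** A read can change a coordinate's state only when that coordinate's own weight is at home. Other working coordinates are displaced at that moment and may corrupt the read. A corrupted coordinate could in turn corrupt others. The pads prevent this feedback. Given the working set, the displacement at each step is independent of the logical states, and hence of all earlier errors.

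## 5 Theoretical Analysis

We use the smoothness notion of Bernstein et al. (2018), as does the ternary momentum analysis.

**Definition 1** (Element-wise smoothness). *For $\boldsymbol L\in\mathbb R_{\ge0}^d$, a differentiable $\mathcal L:\mathbb R^d\to\mathbb R$ is element-wise $\boldsymbol L$-smooth if, for all $x$ and $u$,*

$$|\mathcal L(x+u)-\mathcal L(x)-\nabla\mathcal L(x)\cdot u|\le\tfrac12\sum_iL_iu_i^2 .$$

Throughout, $\varepsilon\in(0,1]$, the starting point $\theta_0\in\Theta$ is arbitrary, and

$$\alpha_S=C_0\log S/S$$

for an absolute constant $C_0$.

### 5.1 Convex and Smooth Objectives

**Theorem 1.** *Let $S\ge5$ and $1\le R<\infty$. Given $\boldsymbol L$, $G$ and $\varepsilon$, there is an element-wise $S$-state optimizer such that, for every convex, element-wise $\boldsymbol L$-smooth loss and every ternary oracle of scale $G$,*

$$\mathbb E[\mathcal L(\theta_T)]-\mathcal L^\star\le268\|\boldsymbol L\|_1+303\,\varepsilon Gd .$$

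*It uses at most $CR^2\log(2R)\,\varepsilon^{-2}$ distinct seeds, and*

$$T\le CR^2\log(2R)\,\varepsilon^{-2-\alpha_S}\log^C(2/\varepsilon).$$

The loss need not be separable, and nothing is assumed about how an individual gradient sample depends on $\theta$.

The first term is unavoidable up to its constant when $L_i\le G$ for all $i$. To see this, take a sum of Huber functions with curvatures $L_i$, slopes at most $G$ and half-integer minimizers. Its suboptimality is at least $\|\boldsymbol L\|_1/8$ at every point of $\Theta$.

By Theorem 4 below, the number of seeds is optimal up to the factor $\log(2R)$, which is a constant for ternary weights. The exponent in $T$ is optimal up to $\alpha_S$. Once the state has $\log_2\log(2/\varepsilon)+O(1)$ bits, the factor $\varepsilon^{-\alpha_S}$ is polylogarithmic.

The proof, in Appendix A.2, rounds a mini-batch gradient step to a signed power of two. Each round carries out one randomly chosen step value, which turns the update into a decision of the form (2).

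### 5.2 Non-Convex Smooth Objectives

**Theorem 2.** *Let $S\ge5$ and $\Theta=\mathbb Z^d$. Given $\boldsymbol L\ne0$, $G$, $F$ and $\varepsilon$, there is an element-wise $S$-state optimizer such that, for every element-wise $\boldsymbol L$-smooth loss with $\mathcal L(\theta_0)-\inf\mathcal L\le F$ and every ternary oracle of scale $G$,*

$$\mathbb E\|\nabla\mathcal L(\theta_T)\|_1\le\tfrac12\|\boldsymbol L\|_1+4\varepsilon Gd,$$

*with*

$$T\le C\Big(1+\frac{F\|\boldsymbol L\|_1}{(\varepsilon Gd)^2}\Big)\varepsilon^{-2-\alpha_S}\log^C(2/\varepsilon).$$

Up to $\varepsilon^{-\alpha_S}$ and logarithms, this is the $\varepsilon^{-4}$ rate of large-batch signSGD (Bernstein et al., 2018), obtained without its accumulator. See Appendix A.3 for the proof.

### 5.3 Ternary Momentum

Algorithm 2 moves weights during a round, so it needs nearby weights to give similar samples.

**Definition 2** (Stability). *An oracle is $\kappa$-stable if, for all $\theta,\theta'\in\Theta$,*

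$$\mathbb E_\omega\,\#\{i:\tilde g_i(\theta;\omega)\ne\tilde g_i(\theta';\omega)\}\le\kappa\sqrt d\,\|\theta-\theta'\|_2 .$$

In (1), the two $i$-th entries differ with probability at most $|h_i(\theta)-h_i(\theta')|/G$ over $U_i$. The usual mean-square smoothness condition $\mathbb E\|h(\theta)-h(\theta')\|_2^2\le(\kappa G)^2\|\theta-\theta'\|_2^2$ therefore implies $\kappa$-stability.

**Theorem 3.** *Let $\kappa\ge1$, assume $L_i\le\kappa G$ for all $i$, and restrict attention to $\kappa$-stable oracles. There are element-wise optimizers with $m_i\in\{-1,0,1\}$ that achieve the following.*

*(a) For the losses of Theorem 1 with $2\le R<\infty$,*

$$\mathbb E[\mathcal L(\theta_T)]-\mathcal L^\star\le268\|\boldsymbol L\|_1+305\,\varepsilon Gd,\qquad T\le(2\kappa R/\varepsilon)^C .$$

*(b) For the losses of Theorem 2, with $\Theta=\mathbb Z^d$,*

$$\mathbb E\|\nabla\mathcal L(\theta_T)\|_1\le\tfrac12\|\boldsymbol L\|_1+4\varepsilon Gd,\qquad T\le(2\kappa/\varepsilon)^C\Big(1+\frac F{Gd}\Big).$$

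The case $R=2$ of part (a) has exactly the storage of fully ternary training: one trit for the weight and one for the momentum. The update rule differs from that of the ternary momentum method. The proof appears in Appendix A.4.

### 5.4 The Need for Replay

**Theorem 4.** *Let $1\le R<\infty$. For each optimizer described below, there are a linear loss and a ternary oracle of scale $G$ that does not depend on $\theta$, such that the stated bound holds.*

*(a) For any optimizer, with any amount of memory, that uses at most $n\ge1$ seeds,*

$$\mathbb E[\mathcal L(\theta_T)]-\mathcal L^\star\ge cGRd/\sqrt n .$$

*(b) For any single-pass element-wise $S$-state optimizer,*

$$\mathbb E[\mathcal L(\theta_T)]-\mathcal L^\star\ge\frac{cGRd}{(C\log2T)^{(R+1)S-1}} .$$

Part (a) is standard. Part (b) is the coin-problem bound of Brody & Verbin (2010) and Steinberger (2013), whose exponent for constant width is smaller by one. Appendix A.5 gives a short version of their argument.

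These instances satisfy the assumptions of Theorems 1 and 3(a) with $\boldsymbol L=0$ and $\kappa=1$. Hence, with ternary weights and ternary states, error $\varepsilon Gd$ takes $\exp(\Omega(\varepsilon^{-1/8}))$ steps without replay and polynomially many steps with it. The lower bound covers the ternary momentum method with fresh mini-batches, for every momentum coefficient and every learning-rate schedule.

## 6 Conclusion, Future Work and Limitations

For element-wise optimizers, wide accumulators are needed for efficient noise removal only when each gradient sample is seen once. With replay, a constant number of states brings the convergence exponent arbitrarily close to that of full precision. Under stability, one trit gives polynomial convergence.

Our results concern what is possible in this storage model, and we report no experiments. The absolute constants, including $C_0$ and the exponent in Theorem 3, are not optimized, and we do not claim a practical speedup. Replay must be exactly reproducible. We do not charge for the schedule, which in Theorem 3 includes independent random pads for each coordinate. The oracle must be unbiased, which excludes the plain sign of a noisy gradient.

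We do not know whether a positive excess exponent is necessary for constant $S$. It is also open whether ternary states can approach the exponent $2$, and whether stability can be removed from Theorem 3.

## References

Anonymous. Ternary momentum for quantized training. Under double-blind review.

D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 1989.

D. A. M. Barrington and D. Thérien. Finite monoids and the fine structure of NC¹. *JACM*, 1988.

P. Beame, S. Cook, and H. J. Hoover. Log depth circuits for division and related problems. *SIAM J. Comput.*, 1986.

J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. *FOCS*, 2021.

M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283, 2024.

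J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. *FOCS*, 2010.

H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman. Computing with a full memory: Catalytic space. *STOC*, 2014.

R. Cleve. Towards optimal simulations of formulas by bounded-width programs. *Computational Complexity*, 1991.

C. De Sa et al. High-accuracy low-precision training. arXiv:1803.03383, 2018.

J. Kilian. Founding cryptography on oblivious transfer. *STOC*, 1988.

H. Li, S. De, Z. Xu, C. Studer, H. Samet, and T. Goldstein. Training quantized nets: A deeper understanding. *NeurIPS*, 2017.

Q. Luo, H. Yu, and X. Li. BAdam: A memory efficient full parameter optimization method for large language models. *NeurIPS*, 2024.

M. Nikdan, A. Zandieh, D. Alistarh, and V. Mirrokni. ECO: Quantized training without full-precision master weights. arXiv:2601.22101, 2026.

M. Paterson, N. Pippenger, and U. Zwick. Optimal carry save networks. In *Boolean Function Complexity*, 1992.

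R. Sinha and J. Thathachar. Efficient oblivious branching programs for threshold and mod functions. *JCSS*, 1997.

J. Steinberger. The distinguishability of product distributions by read-once branching programs. *CCC*, 2013.

I. Wegener. *The Complexity of Boolean Functions*. Wiley, 1987.

W. Wen et al. TernGrad: Ternary gradients to reduce communication in distributed deep learning. *NeurIPS*, 2017.

Z. Wu, Z. Wang, and M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

S.-A. Xu, H. Li, J. Ma, and Y. Cui. Beyond shadow weights: Quantization-aware training as quantized-endpoint descent. arXiv:2609.21834, 2026.

## A Proofs of Sections 4 and 5

### A.1 Proof of Lemma 1

Say that a program *computes* a Boolean function $f$ if its overall permutation is the identity when $f=0$ and a fixed 3-cycle when $f=1$. Its *cost* is its number of reads. All 3-cycles are conjugate, so adding fixed permutations at both ends lets us choose any 3-cycle without changing the read order. Reversing a program and inverting its instructions gives the inverse permutation at the same cost.

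We use one standard fact (Wegener, 1987, Chapter 3). Fan-in-two Boolean circuits of depth $O(\log N)$ can add $N$ integers of $N$ bits, and can subtract or compare two such integers.

**Step (i): Boolean gates.** A 3-cycle is a product of two transpositions, so $\mathbf 1\{x_j=y\}$ has cost $2$. A bit that does not depend on $x$ has cost $0$. Negation is free, because $\tau^{1-f}=\tau(\tau^{-1})^f$.

The commutator of two 3-cycles that share exactly one point is a 3-cycle. The commutator of $(1\,2\,3)^f$ and $(3\,4\,5)^{f'}$ therefore computes $f\wedge f'$. By induction, a circuit of depth $h$ whose inputs have cost at most $\ell$ has cost at most $4^h\ell$. This is Barrington's construction.

**Step (ii): modular gates.** Let $f_1,\dots,f_k$ have costs $\ell_1,\dots,\ell_k$. Let $q$ be odd with $3\le q\le S-4$, and put $z=\sum_rw_rf_r$ for integers $w_r$. We claim that, for each residue $a$,

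$$\mathbf 1\{z\equiv a\pmod q\}\ \text{ has cost at most }\ 4q\sum_r\ell_r.\tag{3}$$

Identify $q$ of the states with $\mathbb Z_q$, and let $u,v,u',v'$ be four other states. The shift $\sigma$ on $\mathbb Z_q$ is an even permutation, so $\sigma^{w_r}$ is a product of at most $q$ 3-cycles. Replacing each of them by a program for $f_r$ gives $\sigma^{w_rf_r}$. Concatenating over $r$ gives $\sigma^z$, at cost at most $q\sum_r\ell_r$.

Conjugating the fixed cycle $(0\ u\ v)$ by this program gives $(z\ u\ v)$, with $z$ taken modulo $q$. Now form its commutator with $(a\ u'\ v')$. If $z\not\equiv a$, the two cycles are disjoint and the result is the identity. Otherwise they share exactly one point, and the result is a fixed 3-cycle. The program for $\sigma^z$ or its inverse is used four times, which proves (3).

**Step (iii): recovering an integer from its residues.** Chebyshev's estimates give absolute constants $S_0$ and $c_1>0$ with the following property. For $S\ge S_0$ and $B=\lfloor c_1S\rfloor\ge2$, the product $\Pi$ of the odd primes $q\le S-4$ satisfies $2^{2B}\le\Pi\le4^S$.

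The bits of any integer $z\in[0,2^{2B})$ can be computed in depth $O(\log S)$ from the indicators $\mathbf 1\{z\equiv a\pmod q\}$, as follows.

1. For each $q$, use the indicators to select the integer in $[0,\Pi)$ that equals $z$ modulo $q$ and $0$ modulo the other primes. The candidates are constants.
2. Add the selected integers. The result is $z+r\Pi$ for some $0\le r<S$.
3. Try all values of $r$ in parallel, and keep the difference that lies in $[0,\Pi)$.

**Step (iv): the addition tree.** Let $S\ge S_0$ and $k=2^{B-1}$. Place the numbers $x_j+1$ at $K$ leaves of a $k$-ary tree of height $h=\lceil\log_kK\rceil$, and place zeros at the other leaves. Each node represents the sum of its leaves as

$$\sum_{r\ge0}z_r2^{Br},\qquad0\le z_r<2^{B+1}.$$

At a leaf, $z_0=x_j+1$. Its two possibly nonzero bits are $\mathbf 1\{x_j=0\}$ and $\mathbf 1\{x_j=1\}$.

At an internal node, let $t_r$ be the sum of the $r$-th digits of its children, and let $t_{-1}=0$. Then $t_r<k2^{B+1}=2^{2B}$. Define

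$$z_r=(t_r\bmod2^B)+\lfloor t_{r-1}/2^B\rfloor .$$

These digits are below $2^{B+1}$ and represent the correct sum.

Let $\ell(v)$ be the largest cost of a digit bit at node $v$. Each $t_r$ is a weighted sum of $B+1$ bits from each child. By (3), its residue indicators have cost at most $4S(B+1)\sum_{v'}\ell(v')$, where $v'$ ranges over the children of $v$. By Step (iii), each bit of $z_r$ has depth $O(\log S)$ in the residue indicators of $t_r$ and $t_{r-1}$. Step (i) now gives

$$\ell(v)\le S^C\sum_{v'}\ell(v').$$

The leaves have total cost $2K$, and $h\le1+\log_2K/(B-1)$. Therefore

$$\ell(\text{root})\le2K\,S^{Ch}\le S^{C}K^{1+C\log S/S}.$$

**Step (v): the comparison.** The digits at the root are nonnegative and represent a number at most $2K$. Separating the top bit of each digit writes this number as a sum of two integers with $O(B+\log2K)$ bits each.

We may assume that $I$ has integer endpoints in $[-K-1,K+1]$. Treat their bits as additional inputs of cost $0$. One fixed circuit of depth $O(\log(S+\log2K))$ then decides whether $\sum_kx_k\in I$. The endpoints affect only fixed permutations, so the read order does not depend on $I$. Choose the final 3-cycle to send $1$ to $2$. The total cost is at most

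$$(S+\log2K)^C\,K^{1+C\log S/S}.$$

Put $S'=\max\{S_0,\lceil\log_2K\rceil\}$. There are three cases.

- If $S_0\le S\le S'$, the last bound is the claim.
- If $S>S'$, use only $S'$ states. Since $K^{\log S'/S'}\le(S')^C$, the cost is at most $CK\log^C(2K)$.
- If $5\le S<S_0$, apply Step (i) directly to a circuit of depth $O(\log2K)$ for the whole predicate. The cost is $(2K)^C$. This suffices because $\log S/S$ is bounded below on this range. $\square$

### A.2 Proof of Theorem 1

Let $x^\star$ minimize $\mathcal L$ over the real box, and write $E(\theta)=\mathcal L(\theta)-\mathcal L^\star$.

**Step (i): one round.** Fix $\theta$ and $K$, and put

$$g=\nabla\mathcal L(\theta),\qquad\hat g=\frac GK\sum_{k=1}^K\tilde g(\theta;\omega_k),\qquad\frac1{\gamma_i}=4L_i+\frac G{\sqrt K}.$$

Then $\mathbb E\hat g=g$ and $\mathbb E(\hat g_i-g_i)^2\le G^2/K$.

Draw $\xi$ uniformly from $[0,1)$. If $y\le u<y'$ for consecutive elements $y,y'$ of $\{0,\pm1,\pm2,\pm4,\dots\}$, set

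$$Q(u)=\begin{cases}y'&\text{if }(u-y)/(y'-y)>\xi,\\ y&\text{otherwise.}\end{cases}$$

The map $Q$ is unbiased, and it is nondecreasing for each $\xi$. Define

$$s_i=Q(\gamma_i\hat g_i),\qquad\delta_i=\theta_i-\operatorname{clamp}(\theta_i-s_i).$$

Let $J=\lceil\log_2R\rceil$ and $\mathcal M=\{\pm1,\pm2,\dots,\pm2^J\}$. Clipping $s_i$ to $[-2^J,2^J]$ does not change $\delta_i$. Draw $s$ uniformly from $\mathcal M$, and move coordinate $i$ exactly when its clipped step equals $s$.

By monotonicity, this condition says that the batch sum lies in an interval determined by $\xi$, $s$ and $\gamma_i$. The update is thus a round of the form (2). Given the seeds and $\xi$, coordinate $i$ moves by $-\delta_i$ with probability $q=1/|\mathcal M|$, and otherwise stays.

**Step (ii): the potential.** Let

$$\Psi(\theta)=2E(\theta)+\sum_i\frac{(\theta_i-x_i^\star)^2}{2\gamma_i}\ge0 .$$

By smoothness, subtracting any vector $u$ from $\theta$ increases $\Psi$ by at most $\sum_i\psi_i(u_i)$, where

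$$\psi_i(u)=-2g_iu+L_iu^2+\frac{(\theta_i-u-x_i^\star)^2-(\theta_i-x_i^\star)^2}{2\gamma_i}.$$

Since $\psi_i(0)=0$, the expected increase in a round is at most $q\sum_i\mathbb E\psi_i(\delta_i)$.

The projection inequality for $\operatorname{clamp}$ gives

$$(\theta_i-\delta_i-x_i^\star)^2-(\theta_i-x_i^\star)^2\le-2s_i(\theta_i-x_i^\star)+2s_i\delta_i-\delta_i^2 .$$

Using $\gamma_iL_i\le1/4$, we obtain

$$\gamma_i\psi_i(\delta_i)\le-s_i(\theta_i-x_i^\star)+(s_i-2\gamma_ig_i)\delta_i-\delta_i^2/4.\tag{4}$$

If $|u|\ge1$, then $Q(u)/u\in[1/2,2]$. If $|u|<1$, then $|Q(u)-u|\le1$. In both cases we can write

$$s_i=a_i\gamma_ig_i+\zeta_i,\qquad a_i\in[\tfrac12,2],\qquad\zeta_i^2\le4\gamma_i^2(\hat g_i-g_i)^2+2 .$$

We claim that $(s_i-2\gamma_ig_i)\delta_i\le5|\zeta_i||\delta_i|$. This is trivial if $s_i=0$. By symmetry, assume $s_i>0$, so that $\delta_i\ge0$.

- If $g_i\ge0$, then $s_i-2\gamma_ig_i\le\zeta_i$.
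- If $g_i<0$, then $\zeta_i=s_i+a_i\gamma_i|g_i|$. Hence $s_i\le\zeta_i$ and $2\gamma_i|g_i|\le4\zeta_i$.

This proves the claim, so the last two terms of (4) sum to at most $25\zeta_i^2$. As $\mathbb Es_i=\gamma_ig_i$,

$$\mathbb E\psi_i(\delta_i)\le-g_i(\theta_i-x_i^\star)+\frac{100\gamma_iG^2}K+\frac{50}{\gamma_i}\le-g_i(\theta_i-x_i^\star)+200L_i+\frac{150G}{\sqrt K}.$$

Convexity gives $g\cdot(\theta-x^\star)\ge E(\theta)$. The weights $\theta^+$ after the round therefore satisfy

$$\mathbb E\Psi(\theta^+)-\Psi(\theta)\le q\Big(-E(\theta)+200\|\boldsymbol L\|_1+\frac{150Gd}{\sqrt K}\Big).\tag{5}$$

**Step (iii): stages.** A *stage* fixes $K$, sets $N=\lceil8R^2/q\rceil$, and runs a number of rounds drawn uniformly from $\{0,\dots,N-1\}$. At its starting point $\theta$,

$$\Psi(\theta)\le2E(\theta)+R^2\Big(2\|\boldsymbol L\|_1+\frac{Gd}{2\sqrt K}\Big).$$

Sum (5) over $N$ rounds and divide by $qN$. The output $\theta'$ of the stage then satisfies

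$$\mathbb EE(\theta')\le\frac{E(\theta)}{4R^2}+201\|\boldsymbol L\|_1+\frac{151Gd}{\sqrt K}.\tag{6}$$

Run stages with $K=4^j$ for $j=0,\dots,\lceil\log_2(1/\varepsilon)\rceil$. The oracle forces $\|\nabla\mathcal L\|_\infty\le G$ on $\Theta$, so $E(\theta_0)\le GRd$. Induction with (6) shows that the expected error after stage $j$ is at most

$$268\|\boldsymbol L\|_1+303\,Gd\,2^{-j}.$$

This gives the error bound. The number of seeds is at most $N\sum_j4^j\le CR^2\log(2R)\,\varepsilon^{-2}$. Every batch size is at most $4\varepsilon^{-2}$. By Lemma 1, Algorithm 1 spends on average at most $C\varepsilon^{-\alpha_S}\log^C(2/\varepsilon)$ steps per seed. $\square$

### A.3 Proof of Theorem 2

Set $K=\lceil\varepsilon^{-2}\rceil$ and $\eta=\max\{1,\lfloor\varepsilon Gd/\|\boldsymbol L\|_1\rfloor\}$. In each round, draw $s$ uniformly from $\{\pm\eta\}$, and move the coordinates whose batch sum is nonzero and has the sign of $s$. Given the seeds, coordinate $i$ moves by $-\eta\operatorname{sign}(\hat g_i)$ with probability $q=1/2$.

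If $\operatorname{sign}(\hat g_i)\ne\operatorname{sign}(g_i)$, then $|g_i|\le|\hat g_i-g_i|$. Hence $\mathbb E[g_i\operatorname{sign}(\hat g_i)]\ge|g_i|-2\varepsilon G$, and smoothness gives

$$\mathbb E\mathcal L(\theta^+)-\mathcal L(\theta)\le q\eta\Big(-\|g\|_1+2\varepsilon Gd+\frac\eta2\|\boldsymbol L\|_1\Big).\tag{7}$$

Stop after a number of rounds drawn uniformly from $\{0,\dots,N-1\}$. Summing (7) yields

$$\mathbb E\|\nabla\mathcal L(\theta_T)\|_1\le\frac F{q\eta N}+2\varepsilon Gd+\frac\eta2\|\boldsymbol L\|_1 .$$

We have $\varepsilon Gd/2\le\eta\|\boldsymbol L\|_1\le\|\boldsymbol L\|_1+\varepsilon Gd$. Taking $N=1+\lfloor4F\|\boldsymbol L\|_1/(\varepsilon Gd)^2\rfloor$ gives the error bound, and Lemma 1 gives the bound on $T$. $\square$

### A.4 Proof of Theorem 3

Call a working coordinate *faulty* if its decision in Algorithm 2 differs from the one prescribed by (2) at the starting weights of the round. We first bound the number of faulty coordinates.

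**Lemma 2.** *Let the oracle be $\kappa$-stable with $\kappa\ge1$, let $\beta\in(0,1]$, and let $\ell$ bound the number of reads. Set*

$$M=\lceil15\ln(2\ell/\beta)\rceil,\qquad p=\Big(\frac\beta{4\kappa\ell M}\Big)^2 .$$

*Then, for all starting weights, the expected number of faulty coordinates is at most $\beta pd$.*

*Proof.* Condition on the starting weights $\theta$, the step, the intervals and the drawn type. At step $t$ of the round, write the queried weights as $\theta+D_t$ and the seed as $\omega$.

Say that a working coordinate $i$ is *misled* at step $t$ if

$$D_{t,i}=0\quad\text{and}\quad\tilde g_i(\theta+D_t;\omega)\ne\tilde g_i(\theta;\omega).$$

When $i$ performs a read on $\{a,b\}$, either $\lambda_i\notin\{a,b\}$ and the read has no effect, or $i$ is in a home slot and $D_{t,i}=0$. A coordinate that is never misled and skips no read therefore runs its program correctly.

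*Skipped reads.* A pad maps a given pair onto the home slots with probability $1/15$. The expected number of working coordinates that skip a read is thus at most

$$pd\,\ell\,(14/15)^M\le\beta pd/2 .$$

*Misled coordinates.* The logical states before step $t$ are determined by the marks, the seeds and the earlier pads. Given all of these, the pads at step $t$ are independent and uniform. The displacements of the working coordinates are therefore independent and uniform on their three possible values, whatever the logical states are.

It follows that the pairs $(\text{mark}_i,D_{t,i})$ are independent across $i$, and jointly independent of $\omega$. Moreover, $|D_{t,i}|\le2$, and $D_{t,i}=0$ for unmarked $i$.

Let $D^{(i)}$ be $D_t$ with its $i$-th entry set to zero, and define

$$\rho_i=\Pr[\tilde g_i(\theta+D^{(i)};\omega)\ne\tilde g_i(\theta;\omega)].$$

The event in this definition is independent of $(\text{mark}_i,D_{t,i})$. Hence $i$ is misled at step $t$ with probability at most $p\rho_i/3$. For the same reason,

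$$\Pr[\tilde g_i(\theta+D_t;\omega)\ne\tilde g_i(\theta;\omega)]\ge(1-p)\rho_i\ge\rho_i/2 .$$

Sum over $i$ and apply stability. The expected number of coordinates misled at step $t$ is at most

$$p\,\kappa\sqrt d\;\mathbb E\|D_t\|_2\le p\,\kappa\sqrt d\,\sqrt{4pd}=2\kappa p^{3/2}d .$$

Over at most $\ell M$ steps, this totals at most $\beta pd/2$. Adding the two contributions proves the lemma. $\square$

**Part (a).** Use the rounds of Appendix A.2, executed by Algorithm 2. Take $\ell$ from Lemma 1 with $S=5$ and the largest batch size, and take

$$\beta=\frac\varepsilon{54\kappa|\mathcal M|R^2}.$$

Each coordinate is working with probability $p/9$, independently of the seeds, $\xi$ and $s$. If every working coordinate made its prescribed decision, (5) would hold with $q=p/(9|\mathcal M|)$.

A faulty coordinate changes its term in the bound $\sum_i\psi_i$ from $0$ to $\psi_i(u)$, or the reverse, where $u=\theta_i-\operatorname{clamp}(\theta_i-s)$. Since $1/\gamma_i\le4L_i+G$ and $L_i\le\kappa G$,

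$$|\psi_i(u)|\le2GR+3L_iR^2+GR^2/2\le6\kappa GR^2 .$$

By Lemma 2, faults add at most $6\kappa GR^2\beta pd=q\,\varepsilon Gd$ to the right side of (5). They therefore add $\varepsilon Gd$ to (6), and at most $\frac43\varepsilon Gd$ to the final error.

The quantities $\ell$, $M$, $1/p$, $N$ and the number of stages are all at most $(2\kappa R/\varepsilon)^C$. This gives the bound on $T$.

**Part (b).** Use the rounds of Appendix A.3 with $\eta=1$, executed by Algorithm 2 with $\beta=\varepsilon/(36\kappa)$. Without faults, (7) holds with $q=p/18$.

A faulty coordinate changes the smoothness bound by at most $G+L_i/2\le2\kappa G$. Faults therefore add at most $2\kappa G\beta pd=q\,\varepsilon Gd$ to (7). Taking $N=1+\lfloor F/(q\varepsilon Gd)\rfloor$ completes the proof. $\square$

### A.5 Proof of Theorem 4

Let $\mathcal L_\nu(\theta)=G\nu\sum_i\theta_i$ with $|\nu|\le1/2$. Each seed is a coin $X\in\{\pm1\}$ of mean $\nu$, and the oracle returns $X$ in every coordinate. Fix the optimizer's own randomness and a coordinate $i$. Then

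$$f=(\theta_{T,i}-r_{\min})/R\in[0,1]$$

is a function of the coins.

**Step (i): reduction to a covariance bound.** With $Z=\sum_t(X_t-\nu)$,

$$\frac d{d\nu}\mathbb E_\nu f=\frac{\mathbb E_\nu[fZ]}{1-\nu^2}.$$

Suppose that $|\mathbb E_\nu[fZ]|\le A$ for all $|\nu|\le1/2$, where $A\ge1$. For $\mu=3/(16A)$ we get $|\mathbb E_\mu f-\mathbb E_{-\mu}f|\le1/2$.

The expected errors of coordinate $i$ under $\nu=\mu$ and $\nu=-\mu$ are $GR\mu\,\mathbb E_\mu f$ and $GR\mu(1-\mathbb E_{-\mu}f)$. Their average is at least $GR\mu/4$. Sum over $i$ and average over the optimizer's randomness. One of the two losses then has expected error at least $3GRd/(64A)$.

Cauchy–Schwarz allows $A=\sqrt n$, which proves (a).

**Step (ii): read-once programs.** For (b), consider programs that read at most $T$ coins once each, in order. They have at most $W$ states before each read, and their output is a $[0,1]$-valued function of the last state and the last coin. Our $f$ is such a program with $W=(R+1)S$. For fixed $\nu$, let $A_W$ be the maximum of $\mathbb E[fZ]$ over this class. Replacing $f$ by $1-f$ shows that $A_W$ also bounds $|\mathbb E[fZ]|$. Clearly $A_1\le1$.

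Take a maximizer and a layer $t$ other than the last. For a state $u$ before this layer, let $y_u$ be the conditional mean of $\sum_{r<t}(X_r-\nu)$, or $0$ if $u$ is unreachable. For a state $v$ after it, let $a_v$ and $b_v$ be the means of $f$ and $f\sum_{r>t}(X_r-\nu)$ when the program is run from $v$.

An optimal transition sends $(u,x)$ to a state that maximizes

$$(y_u+x-\nu)\,a_v+b_v .$$

Order the states $u$ by $y_u$ and the states $v$ by $a_v$, and always choose the last maximizer. Both transition maps, for $x=1$ and for $x=-1$, are then nondecreasing. If both are bijections, they coincide. The layer then ignores its coin and can be deleted.

Treating each layer in turn, we may assume that every layer but the last has a non-injective transition map. That map is applied with probability at least $1/4$.

**Step (iii): reducing the width.** Let $k=1+\lceil2\log_{4/3}T\rceil$, and split the layers into $k$ residue classes modulo $k$. Choose one class and condition on the coins outside it.

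Except with probability $T(3/4)^{k-1}\le1/T$, a non-injective map is applied between every two consecutive layers of the class. In that case, the conditioned program has at most $W-1$ states before each read. In the exceptional case, its covariance with the sum of its coins is at most $T$.

Each class therefore contributes at most $A_{W-1}+1$, and

$$A_W\le k(A_{W-1}+1).$$

By induction, $A_W+2\le3(k+1)^{W-1}$. Applying Step (i) with $A=3(k+1)^{W-1}$ proves (b). $\square$
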